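\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title{Multiobjective Cubic Regularization with Tractable Steps:\\ Second-Order Criticality and Strict Local Pareto Optima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a single objective, cubic regularization has three main properties. Its steps reduce to eigenvalue computations, it finds approximate second-order critical points in $\Oo(\eps^{-3/2})$ iterations, and on generic problems it converges quadratically to a strict local minimizer. This work obtains all three for nonconvex multiobjective problems in which no objective may exceed a prescribed level. We show that the min--max subproblem of existing multiobjective cubic methods is CLS-hard, even in its inexact first-order form, and we replace it by a regularized model of a barrier function. Assuming only that the objectives are bounded below and have Lipschitz Hessians, the new method finds a second-order $\eps$-approximate Pareto critical point in $\Oo(\eps^{-3/2})$ iterations. The leading term matches the single-objective lower bound up to an absolute constant, for any number of objectives. For an open and dense class of problems, and from every starting point with a bounded level set, the method reaches a point from which Newton's iteration converges quadratically to a strict local Pareto optimum. The number of iterations this takes is polynomial in a condition number. No convexity is assumed, even locally.
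\end{abstract}

\section{Introduction}\label{sec:intro}

We study the problem
\begin{equation}\label{prob}
\min_{x\in\R^n}F(x)
\end{equation}
for a twice continuously differentiable, possibly nonconvex map $F\colon\R^n\to\R^m$. With $\J:=\{1,\dots,m\}$, our standing hypotheses are those of Gon\c{c}alves, Gon\c{c}alves and Melo \cite{GGM}:
\begin{itemize}
\item[\textbf{(A1)}] each $\nabla^2F_j$ is Lipschitz continuous on $\R^n$ with constant $L>0$;
\item[\textbf{(A2)}] each $F_j$ has a finite lower bound $F_j^*$.
\end{itemize}

Vector inequalities are componentwise, $JF$ is the Jacobian, $\Lambda$ is the unit simplex of $\R^m$, and $F_\lambda:=\sum_j\lambda_jF_j$. A point $x$ is \emph{Pareto critical} if $\nabla F_\lambda(x)=0$ for some $\lambda\in\Lambda$. It is a \emph{strict local Pareto optimum} if it has a neighborhood in which no $z\ne x$ satisfies $F(z)\le F(x)$.

A Pareto critical point can be found by minimizing $F_1$ and ignoring the other objectives. The purpose of a multiobjective descent method is to keep all of them under control. We make this requirement explicit. Given $x_0$ and a vector $R>F(x_0)$, the answer must belong to
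\[
\Omega:=\{x\in\R^n: F(x)<R\}.
\]
The margin $R-F(x_0)$ may be very small. Our bounds involve
\begin{equation}\label{data}
\begin{gathered}
\delta:=\min_{j}\,(R_j-F_j(x_0)),\qquad D_j:=R_j-F_j^*,\qquad D:=\max_jD_j,\\
\Gamma:=(D_1\cdots D_m)^{1/m},\qquad \ell:=1+\ln(\Gamma/\delta)\ge1 .
\end{gathered}
\end{equation}

The multiobjective cubic regularization method (M-CRM) of \cite{GGM} also works with a margin, which is set by its nonmonotone line search. At an iterate with gradients $g_j$ and Hessians $H_j$, it forms the models
\[
M_j(s):=\inner{g_j}{s}+\tfrac12\inner{H_js}{s}+\tfrac{\sigma}{6}\norm{s}^3
\]
and asks for $(s,\lambda)\in\R^n\times\Lambda$ such that
\begin{equation}\label{minmax}
\max_{j\in\J}M_j(s)\le0,\qquad \Big\|\sum_{j\in\J}\lambda_j\nabla M_j(s)\Big\|\le\theta\norm{s}^2 .
\end{equation}
It reaches $\norm{\nabla F_\lambda}\le\eps$ in $\Oo(\eps^{-3/2})$ iterations. With exact derivatives, it converges quadratically when every $F_j$ is strongly convex on a suitable level set. A comparison with the theory of Nesterov and Polyak \cite{NP} for $m=1$ raises three questions. Can the steps be computed efficiently? Are saddle points avoided? Does one obtain a true local optimum, at a quadratic rate, without assuming convexity?

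In this work we answer these questions. For the M-CRM, the first answer is negative unless every problem in $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ is solvable in polynomial time: finding a solution of \eqref{minmax} is CLS-hard (Theorem~\ref{thm:hard}). We therefore propose a different method, whose iterations consist of $m+1$ symmetric eigenvalue computations and two scalar equations. Under \textbf{(A1)} and \textbf{(A2)} alone, it returns a \emph{second-order} $\eps$-approximate Pareto critical point in $\Omega$ after
\begin{equation}\label{bound}
\Oo\Big(\sqrt L\,\Gamma\,\eps^{-3/2}+m\ell\,\big(1+L^{1/3}D^{2/3}\eps^{-1}\big)\Big)
\end{equation}
iterations, where the hidden constant is absolute (Theorem~\ref{thm:main}). The bound does not involve $n$ or the norms of the gradients and Hessians. The number of objectives and the margin enter explicitly only in the lower-order term, the margin through a logarithm.

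The third question involves a difficulty that is absent when $m=1$. A generic function has no degenerate critical points. For $m\ge2$, Pareto critical points come in families, and generic families can contain degenerate members that satisfy the second-order necessary conditions without being optimal. The min--max iteration can converge to such a point even when its subproblems are solved globally (Remark~\ref{rem:cusp}). We show that, on a generic problem, the new method avoids all of them from \emph{every} starting point. After a number of iterations that is polynomial in a condition number, $\Oo(\log\log(1/\eps))$ Newton steps give a point within distance $\eps$ of a strict local Pareto optimum in $\Omega$ (Theorem~\ref{thm:local}).

Regularized min--max models also underlie the methods of \cite{CDM,CDLL,Ghosh}. Among these, \cite{Ghosh} is likewise motivated by the avoidance of saddle points. The local rates of the multiobjective Newton methods in \cite{FGS,GLP} assume positive definite Hessians. For cubic steps under box constraints, CLS-hardness was recently proved in \cite{KPP}. Both that result and ours rest on \cite{FGHS}.

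Our merit function combines the logarithm of the Nash product \cite{Nash} with an inverse barrier \cite{FM}. Related devices are Huard's method of centers \cite{Huard}, the first-order bargaining method of \cite{Navon}, and the smooth Tchebycheff scalarization \cite{Lin}. One could apply \cite{NP} directly to such a function. This would require bounds on the gradients and Hessians of the $F_j$, and it would multiply the leading term of \eqref{bound} by a power of $1/\delta$. For logarithmic barriers of general nonconvex constraints, the trust-region method of \cite{HY} has exponent $7/4$. We avoid these losses by using a model that overestimates the curvature of the barrier along the gradients $\nabla F_j$. The resulting first-order error is absorbed by a change of $\lambda$, which Pareto criticality leaves free. The step damping is borrowed from the theory of self-concordant functions \cite{NN}, and the multiplier update resembles that of stabilized SQP \cite{Wright}. The study of generic Pareto sets goes back to Smale \cite{Smale}, and our regularity condition is the rank condition used for continuation in \cite{Hill}.

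Section~\ref{sec:prelim} analyzes a single step. Section~\ref{sec:method} states the method and proves its complexity bound and its local convergence. Section~\ref{sec:hard} treats the min--max subproblem, and Section~\ref{sec:final} concludes. One technical proof is deferred to the Appendix.

\section{Preliminary material}\label{sec:prelim}

We start with the notion of approximate solution used in this paper.

\begin{definition}\label{def:sosp}
Let $\eps\ge0$. A point $x$ is a \emph{second-order $\eps$-approximate Pareto critical point} of \eqref{prob}, with multiplier $\lambda\in\Lambda$, if
\[
\norm{\nabla F_\lambda(x)}\le\eps\qquad\text{and}\qquad
\inner{\nabla^2F_\lambda(x)v}{v}\ge-\sqrt{L\eps}\,\norm v^2\quad\text{whenever } JF(x)v\le0 .
\]
\end{definition}

For $m=1$ this is the usual notion. For $m\geq2$ it is stronger than the classical necessary condition, in which $\lambda$ may depend on $v$. It applies in particular to the subspace on which all the numbers $\inner{\nabla F_j(x)}{v}$ coincide. Hence $\nabla^2F_\lambda(x)$ has at most $m-1$ eigenvalues below $-\sqrt{L\eps}$, an index condition of the kind studied in \cite{Arut}.

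\begin{remark}
A positive margin cannot be dispensed with.

(i) Following the type of example in \cite{Anit}, use polar coordinates $(r,\vartheta)$ on $\R^2$ and let $F_j:=r^2(\cos(2\vartheta-2\pi j/3)-1/4)+r^3$ for $j=1,2,3$. Since $\max_jF_j\ge r^2/4$, only the origin satisfies $F\le F(0)$. There $JF=0$ and every $\nabla^2F_\lambda$ has trace $-1$, so Definition~\ref{def:sosp} fails for small $\eps$.

(ii) Take the objectives $\inner{Ax}{x}+\norm x^3$ and $-x_ix_k+\norm x^3$, $i<k$. The origin can be improved exactly when $A$ is not copositive. Deciding this is NP-hard \cite{MK}.
\end{remark}

Fix $x\in\Omega$ and write $g_j:=\nabla F_j(x)$ and $H_j:=\nabla^2F_j(x)$. Assumption \textbf{(A1)} gives the standard estimates
\begin{equation}\label{taylor}
\begin{aligned}
|F_j(x+s)-F_j(x)-\inner{g_j}{s}-\tfrac12\inner{H_js}{s}|&\le\tfrac L6\norm s^3,\\
\norm{\nabla F_j(x+s)-g_j-H_js}&\le\tfrac L2\norm s^2 .
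\end{aligned}
\end{equation}
Define the slacks, the merit function and the weights by
\begin{equation}\label{merit}
u_j(x):=R_j-F_j(x),\qquad \Phi(x):=\sum_{j\in\J}\Big(\frac{\delta}{u_j(x)}-\ln u_j(x)\Big),\qquad y_j:=\frac{\delta}{u_j(x)^2}+\frac1{u_j(x)} .
\end{equation}
Let $\kappa_j\ge0$ be the least number with $H_j\succeq-\kappa_jI$, and set
\begin{equation}\label{agg}
W:=\sum_jy_j,\quad K:=\sum_jy_j\kappa_j,\quad g:=\sum_jy_jg_j,\quad H:=\sum_jy_jH_j,\quad S:=\sum_jy_j^2g_jg_j^T .
\end{equation}
For $A\succeq0$ we write $\norm v_A:=\inner{Av}{v}^{1/2}$. The following lemma replaces the missing bounds on the derivatives.

\begin{lemma}\label{lem:basic}
Assume that \textbf{(A1)} and \textbf{(A2)} hold, and let $x\in\Omega$.
\begin{itemize}
\item[(a)] Each $\kappa_j$ is at most $\bar\kappa:=(3L^2D/2)^{1/3}$. In particular, $K\le\bar\kappa W$.
\item[(b)] If $\beta\ge2K$ and $B:=H+\beta I$, then $B\succeq\frac\beta2I$ and $\sum_jy_j|\inner{H_jv}{w}|\le\norm v_B\norm w_B$ for all $v,w$.
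\item[(c)] Let $h_j:=y_j(F_j(x^+)-F_j(x))$, and suppose that $|h_j|\le1/2$ for all $j$. Then $u_j(x^+)\ge u_j(x)/2$ for all $j$, and $\Phi(x^+)-\Phi(x)\le\sum_jh_j+\norm h^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Suppose $\kappa_j>0$. Take an eigenvector $s$ of $H_j$ for $-\kappa_j$, with $\norm s=2\kappa_j/L$ and $\inner{g_j}{s}\le0$. Then \eqref{taylor} gives $F_j^*\le F_j(x)-2\kappa_j^3/(3L^2)$, and $F_j(x)-F_j^*\le D$.

(b) The first claim follows from $H\succeq-KI$. The matrix absolute value satisfies $|H_j|\preceq H_j+2\kappa_jI$, so $\sum_jy_j|H_j|\preceq B$. Now use $|\inner{H_jv}{w}|\le\norm v_{|H_j|}\norm w_{|H_j|}$ and the Cauchy--Schwarz inequality in $j$.

(c) Put $a:=\delta/u_j(x)$ and $z:=(F_j(x^+)-F_j(x))/u_j(x)$. Then $h_j=(1+a)z$, so $|z|\le1/2$, and $u_j(x^+)=(1-z)u_j(x)$. The $j$th term of $\Phi$ changes by
\[
\frac{az}{1-z}-\ln(1-z)\le a(z+2z^2)+z+z^2\le h_j+h_j^2 .\qedhere
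\]
\end{proof}

Our model at $x$ is
\begin{equation}\label{model}
\mathcal M_x(s):=\inner gs+\frac12\inner{(H+36S)s}{s}+\frac{LW}{3}\norm s^3+9K^2\norm s^4 .
\end{equation}
Note that $\nabla\Phi(x)=g$ and $\nabla^2\Phi(x)\preceq H+S$. The factor $36$ is the overestimate mentioned in the introduction.

\begin{lemma}\label{lem:model}
The function $\mathcal M_x$ has a global minimizer $s$. With $\tau:=LW\norm s+36K^2\norm s^2$, every such minimizer satisfies
\begin{equation}\label{kkt}
(H+36S+\tau I)s=-g,\qquad H+36S+\tau I\succeq0 .
\end{equation}
Consequently $\inner gs\le0$, the number $\omega:=(-2\inner gs-\inner{Hs}{s})^{1/2}$ is well defined, and
\begin{equation}\label{energy}
\inner{Hs}{s}\le\omega^2,\qquad 6\norm s_S\le\omega,\qquad LW\norm s^3+36K^2\norm s^4\le\omega^2 .
\end{equation}
\end{lemma}

\begin{proof}
We follow the argument for the cubic model in \cite{CGT}. A minimizer exists by coercivity, and the equation in \eqref{kkt} says that $\nabla\mathcal M_x(s)=0$. Let $A:=H+36S+\tau I$. If $s=0$, then $A=\nabla^2\mathcal M_x(0)\succeq0$. Otherwise, every $s'$ with $\norm{s'}=\norm s$ satisfies
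\[
0\le\mathcal M_x(s')-\mathcal M_x(s)=\tfrac12\inner{A(s'-s)}{s'-s}.
\]
The multiples of these differences are dense in $\R^n$, so $A\succeq0$.

Now $\nu:=-\inner gs=\inner{As}{s}\ge0$ and $\inner{Hs}{s}=\nu-36\norm s_S^2-\tau\norm s^2$. Hence $\omega^2=\nu+36\norm s_S^2+\tau\norm s^2$, which yields \eqref{energy}.
\end{proof}

The next result shows that a damped step stays in $\Omega$ and decreases $\Phi$.

\begin{lemma}\label{lem:descent}
Assume that \textbf{(A1)} and \textbf{(A2)} hold and that $\omega>0$. Let $\alpha:=\min\{1,1/(4\omega)\}$. Then
\begin{equation}\label{descent}
x+\alpha s\in\Omega,\qquad \Phi(x+\alpha s)\le\Phi(x)-\tfrac1{12}\min\{\omega^2,\tfrac1{16}\} .
\end{equation}
\end{lemma}

\begin{proof}
Put $\bar\omega:=\alpha\omega=\min\{\omega,1/4\}$, and define $h$ as in Lemma~\ref{lem:basic}(c) with $x^+=x+\alpha s$. By \eqref{taylor} and \eqref{energy},
\[
h_j=\alpha y_j\inner{g_j}{s}+\tfrac{\alpha^2}2y_j\inner{H_js}{s}+c_j,\qquad \sum_j|c_j|\le\tfrac{\alpha^3}{6}LW\norm s^3\le\tfrac{\bar\omega^2}{6}.
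\]
Since $\inner gs\le0$ and $\alpha\le1$, we obtain
\[
\sum_jh_j\le\alpha^2\big(\inner gs+\tfrac12\inner{Hs}{s}\big)+\tfrac{\bar\omega^2}6=-\tfrac{\bar\omega^2}3 .
\]
Moreover, \eqref{energy} gives $K\norm s^2\le\omega/6$. Lemma~\ref{lem:basic}(b) with $\beta=2K$ then yields
\[
\norm h\le\alpha\norm s_S+\tfrac{\alpha^2}2\big(\inner{Hs}{s}+2K\norm s^2\big)+\tfrac{\bar\omega^2}6\le\tfrac{\bar\omega}3+\tfrac{2\bar\omega^2}3\le\tfrac{\bar\omega}2 .
\]
By Lemma~\ref{lem:basic}(c), $x^+\in\Omega$ and $\Phi(x^+)-\Phi(x)\le-\bar\omega^2/3+\bar\omega^2/4$.
\end{proof}

It remains to turn a small value of $\omega$ into a certificate. Define $\rho\ge0$ and $\eta\ge0$ by
\begin{equation}\label{rho}
LW\rho^3+36K^2\rho^4=\omega^2,\qquad \eta:=L\rho+36K^2\rho^2/W .
\end{equation}
These definitions and \eqref{energy} imply
\begin{equation}\label{rho2}
\norm s\le\rho,\qquad \tau\le W\eta,\qquad L\rho\le\eta,\qquad \omega^2=W\eta\rho^2 .
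\end{equation}
Since the Hessians may be arbitrarily large, the gradient at $x+s$ need not be small. We repair this by the following procedure, which uses no further evaluations of $F$.

\medskip\noindent\textbf{Correction procedure} (for $\omega\le1/144$). If $\omega=0$, set $d:=0$. Otherwise, let $\beta:=\omega/(3\rho^2)$ and $C:=H+36S+\beta I$, and iterate
\begin{equation}\label{corr}
d_0:=s,\qquad d_{k+1}:=s-36\,C^{-1}\sum_jy_j^2\inner{g_j}{d_k}H_jd_k .
\end{equation}
Let $d$ be the first $d_k$ with $\norm{C(d_k-d_{k+1})}\le\omega^2/\rho$. In both cases, return
\[
\bar x:=x+d,\qquad \lambda:=\hat y\Big/\sum_j\hat y_j,\qquad\text{where }\ \hat y_j:=y_j\big(1+36y_j\inner{g_j}{d}\big).
\]

\begin{lemma}\label{lem:cert}
Assume that \textbf{(A1)} and \textbf{(A2)} hold and that $\omega\le1/144$. If $\omega>0$, then $C\succ0$ and \eqref{corr} stops with $k\le4+\frac12\log_2(\norm C/\beta)$. In all cases,
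\begin{gather}
\norm{\bar x-x}\le\tfrac87\rho,\qquad u_j(\bar x)\ge\frac1{2W},\qquad \lambda_j\ge\frac1{2DW}\quad(j\in\J),\label{c0}\\
\norm{\nabla F_\lambda(\bar x)}\le11\eta\rho,\label{c1}\\
\nabla^2F_\lambda(\bar x)+140W\sum_j\lambda_j^2\nabla F_j(\bar x)\nabla F_j(\bar x)^T\succeq-27\eta I .\label{c2}
\end{gather}
\end{lemma}

The proof is given in the Appendix.

\section{Barrier Cubic Regularization Method}\label{sec:method}

We now state the method. We then bound its number of iterations and study its behavior on generic problems.

\medskip\noindent\textbf{Algorithm 1.} Barrier Cubic Regularization Method (B-CRM)

\smallskip\noindent\textbf{Step 0.} Choose $x_0\in\R^n$, $R>F(x_0)$ and $\eps\ge0$. Set $t:=0$.

\noindent\textbf{Step 1.} Form \eqref{merit} and \eqref{agg} at $x_t$. Compute a global minimizer $s_t$ of $\mathcal M_{x_t}$ and the associated numbers $\omega_t$, $\rho_t$ and $\eta_t$.

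\noindent\textbf{Step 2.} If $\omega_t\le1/144$ and $28\eta_t\le\sqrt{L\eps}$, apply the correction procedure and stop. Return $(\bar x,\lambda)$ and $\gamma:=1+140W_t$.

\noindent\textbf{Step 3.} Set $x_{t+1}:=x_t+\min\{1,1/(4\omega_t)\}\,s_t$ and $t:=t+1$, and go to Step 1.

\begin{remark}
The system \eqref{kkt} has the same form as in the scalar method. After a spectral decomposition of $H+36S$, it becomes a monotone equation in $\tau$, with the usual eigenvector correction in the hard case \cite{NP,CGT}. As is customary, we regard this problem as solved exactly. Including the computation of the $\kappa_j$, the linear algebra costs $\Oo(mn^3)$ operations per iteration. Each iteration evaluates $F$ and its first two derivatives once.
\end{remark}

\begin{lemma}\label{lem:range}
Assume that \textbf{(A1)} and \textbf{(A2)} hold. Then Algorithm 1 is well defined, its iterates lie in $\Omega$, and
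\[
0\le\Phi(x_0)-\Phi(x_t)\le m\ell,\qquad \frac1{\min_jD_j}\le W_t\le\frac{2m^2\ell^2}{\delta}.
\]
In particular, $\gamma\le\bar\gamma:=1+280m^2\ell^2/\delta$.
\end{lemma}

\begin{proof}
If $\omega_t=0$, then $\eta_t=0$ and the algorithm stops. So Lemma~\ref{lem:descent} applies at every execution of Step 3. Thus $x_t\in\Omega$ and $\Phi(x_t)$ is decreasing. Let $V_t:=\sum_j\delta/u_j(x_t)$. Since $u_j(x_t)\le D_j$ and $u_j(x_0)\ge\delta$,
\[
V_t-m\ln\Gamma\le\Phi(x_t)\le\Phi(x_0)\le m(1-\ln\delta).
\]
This proves the first estimate, and also $V_t\le m\ell$. The second follows from $\max_j1/u_j(x_t)\le W_t\le(V_t+V_t^2)/\delta$.
\end{proof}

\subsection{Iteration-complexity for Algorithm 1}

\begin{theorem}\label{thm:main}
Assume that \textbf{(A1)} and \textbf{(A2)} hold, and let $\eps>0$. Algorithm 1 stops after at most
\begin{equation}\label{N}
N(\eps):=c\,\Big(\sqrt L\,\min\{\Gamma,\;m\ell\min_jD_j\}\,\eps^{-3/2}+m\ell\,\big(1+L^{1/3}D^{2/3}\eps^{-1}\big)\Big)
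\end{equation}
iterations, where $c$ is an absolute constant. The output $\bar x$ lies in $\Omega$ and is a second-order $\eps$-approximate Pareto critical point with multiplier $\lambda$. Moreover,
\begin{equation}\label{aug}
\nabla^2F_\lambda(\bar x)+\gamma\,JF(\bar x)^TJF(\bar x)\succeq-\sqrt{L\eps}\,I,\qquad u_j(\bar x)\ge\frac{70}{\bar\gamma},\qquad \lambda_j\ge\frac{70}{D\bar\gamma}\quad(j\in\J).
\end{equation}
\end{theorem}

\begin{proof}
Let $\bar\eta:=\sqrt{L\eps}/28$, and consider an iteration that does not stop. Either $\omega_t>1/144$ or $\eta_t>\bar\eta$. In the latter case, one of the two terms defining $\eta_t$ in \eqref{rho} is at least $\eta_t/2$. Using $\omega_t^2=W_t\eta_t\rho_t^2$ and Lemma~\ref{lem:basic}(a), we obtain, respectively,
\[
\omega_t^2\ge\frac{W_t\bar\eta^3}{4L^2}\qquad\text{or}\qquad \omega_t^2\ge\frac{W_t^2\bar\eta^2}{72K_t^2}\ge\frac{\bar\eta^2}{72\bar\kappa^2}.
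\]
By \eqref{descent}, the iteration therefore decreases $\Phi$ by at least $\min\{a,bW_t\}$, where
\[
a:=\frac1{12}\min\Big\{\frac1{144^2},\frac{\bar\eta^2}{72\bar\kappa^2}\Big\},\qquad b:=\frac{\bar\eta^3}{48L^2}.
\]
By Lemma~\ref{lem:range}, at most $m\ell/a$ iterations give a decrease of at least $a$. Each of the remaining ones gives a decrease of at least $bW_t$, so there are at most $m\ell\min_jD_j/b$ of them.

We count these remaining iterations in a second way, with $V_t=\sum_j\delta/u_j(x_t)$ as before. If $V_t\ge m$, then $W_t\ge m/\delta$. This can occur at most $\delta\ell/b\le\Gamma/b$ times. For the case $V_t<m$, consider the increasing sequence
\[
P_t:=\exp(-\Phi(x_t)/m)=e^{-V_t/m}\Big(\prod_ju_j(x_t)\Big)^{1/m}\in(0,\Gamma].
\]
When $V_t<m$, the inequality of arithmetic and geometric means gives
\[
W_t\ge\sum_j\frac1{u_j(x_t)}\ge m\Big(\prod_ju_j(x_t)\Big)^{-1/m}\ge\frac m{eP_t}.
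\]
Hence $P_{t+1}\ge P_t\exp(bW_t/m)\ge P_t+b/e$, which can occur at most $e\Gamma/b$ times. Altogether, the number of iterations that do not stop is at most
\[
\frac{m\ell}{a}+\frac1b\min\{4\Gamma,\;m\ell\min_jD_j\}.
\]
Substituting the values of $\bar\eta$ and $\bar\kappa$ gives \eqref{N}.

We turn to the output and drop the index $t$. By \eqref{c1} and \eqref{rho2}, $\norm{\nabla F_\lambda(\bar x)}\le11\eta^2/L\le\eps$. Relations \eqref{aug} follow from \eqref{c0} and \eqref{c2}, because $\lambda_j\le1$ and $140W\le\gamma\le\bar\gamma$. Finally, let $\norm v=1$ and $JF(\bar x)v\le0$. The numbers $\lambda_j\inner{\nabla F_j(\bar x)}{v}$ are all nonpositive, so
\[
140W\sum_j\lambda_j^2\inner{\nabla F_j(\bar x)}{v}^2\le140W\inner{\nabla F_\lambda(\bar x)}{v}^2\le140\cdot121\,W\eta^2\rho^2=16940\,\omega^2\eta\le\eta .
\]
Now \eqref{c2} gives $\inner{\nabla^2F_\lambda(\bar x)v}{v}\ge-28\eta\ge-\sqrt{L\eps}$.
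\end{proof}

\begin{remark}
(i) \emph{Optimality.} In high enough dimension, every deterministic or randomized algorithm needs at least a constant times $\sqrt L\,\Delta\,\eps^{-3/2}$ evaluations to reach $\norm{\nabla f}\le\eps$, in the worst case over functions $f$ with $L$-Lipschitz Hessian and $f(x_0)-\inf f\le\Delta$ \cite{CDHS}. Take $F_j=f$ and $R_j=f(x_0)+\Delta$ for all $j$. This shows that the leading term of \eqref{N} is optimal up to an absolute constant, for every $m$.

(ii) \emph{Exact dominance.} Suppose that a given point $\hat x$ is not Pareto critical. Choose $R:=F(\hat x)$, and let $x_0$ result from one common descent step at $\hat x$. Then $F(\bar x)<F(\hat x)$.

(iii) \emph{No nearby point is much better.} Suppose that $F(\bar x+v)\le F(\bar x)$ and $\norm v\le r:=\sqrt{\eps/L}$. By \eqref{taylor} and Lemma~\ref{lem:basic}(a), $\inner{\nabla F_j(\bar x)}{v}\le q:=\bar\kappa r^2/2+Lr^3/6$ for all $j$. Thus $\sum_j\lambda_j|\inner{\nabla F_j(\bar x)}{v}|\le2q+\eps r$. With \eqref{c2} and \eqref{taylor}, this gives
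\[
F_\lambda(\bar x)-F_\lambda(\bar x+v)\le2\eps r+\tfrac{\bar\gamma}2(2q+\eps r)^2=2\eps^{3/2}L^{-1/2}+\Oo(\eps^2).
\]
For small $\eps$, this is the order of accuracy that global minimization of the min--max model would certify.

(iv) \emph{Unknown $L$.} Inequalities \eqref{descent}, \eqref{c1} and \eqref{c2} can be tested, and so can the slack bound in \eqref{c0}. Start from an estimate $L_0\le L$. Whenever a test fails, discard the trial point and double the estimate. The estimate never exceeds $2L$. The proof above then gives the same leading term, with the second term multiplied by $L/L_0$ and with curvature tolerance $\sqrt{2L\eps}$.
\end{remark}

The bound $\bar\gamma$ does not depend on $\eps$, so \eqref{aug} passes to the limit.

\begin{corollary}\label{cor:limit}
Assume that \textbf{(A1)} and \textbf{(A2)} hold, and run Algorithm 1 with $\eps=0$. Let $x^*$ be its output or a limit point of $\{x_t\}$. Then $x^*\in\Omega$, and there is $\lambda^*\in\Lambda$ with $\lambda^*>0$ such that
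\begin{equation}\label{limit}
\nabla F_{\lambda^*}(x^*)=0,\qquad \nabla^2F_{\lambda^*}(x^*)+\bar\gamma\,JF(x^*)^TJF(x^*)\succeq0 .
\end{equation}
\end{corollary}

\begin{proof}
If the algorithm stops, apply Lemma~\ref{lem:cert} with $\eta=0$. Otherwise, \eqref{descent} and Lemma~\ref{lem:range} give $\omega_t\to0$. Since $W_t$ is bounded above and away from zero, and $K_t\le\bar\kappa W_t$, it follows from \eqref{rho} that $\rho_t\to0$ and $\eta_t\to0$. Apply Lemma~\ref{lem:cert} at $x_t$ for large $t$. Then take limits in \eqref{c0}--\eqref{c2} along a subsequence on which $x_t\to x^*$ and the multipliers converge.
\end{proof}

\subsection{Local convergence rates without convexity}

\begin{definition}
The map $F$ is \emph{regular} at $x$ if there are no $\lambda\in\Lambda$ and $v\ne0$ such that
\[
\nabla F_\lambda(x)=0,\qquad \nabla^2F_\lambda(x)v=0,\qquad JF(x)v=0 .
\]
\end{definition}

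For $m=1$ this is the Morse condition. For $m\ge2$ it allows indefinite or singular Hessians, nonunique multipliers, and Jacobians of any rank. It holds generically, for all $m$ and $n$.

\begin{proposition}\label{prop:generic}
If $F$ is of class $C^{m+1}$, then for almost every $b\in\R^n$ the map with components $F_j+\inner b\cdot$ is regular at every point. The maps that are regular throughout a given closed ball form an open and dense set in the $C^2$ norm on that ball.
\end{proposition}

\begin{proof}
The map $(x,\lambda)\mapsto\nabla F_\lambda(x)$ is of class $C^m$ on $\R^n\times\{\lambda:\sum_j\lambda_j=1\}$, a space of dimension $n+m-1$. By Sard's theorem \cite{Sard}, $-b$ is a regular value for almost every $b$. Fix such a $b$, and suppose that
\[
\nabla F_\lambda(x)+b=0,\qquad \nabla^2F_\lambda(x)v=0,\qquad \inner{\nabla F_j(x)+b}{v}=0\quad(j\in\J).
\]
Then $v$ is orthogonal to the range of $\nabla^2F_\lambda(x)$ and to all the differences $\nabla F_i(x)-\nabla F_j(x)$. Together these span the range of the derivative at $(x,\lambda)$, which is $\R^n$. So $v=0$. Density follows by first approximating $F$ by a smooth map. Openness follows from the compactness of the ball, of $\Lambda$ and of the unit sphere.
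\end{proof}

Regularity and \eqref{limit} combine in a simple way. Write $J:=JF(x^*)$, and let $A\succeq0$ be the matrix in \eqref{limit}. If $\inner{(A+\bar\gamma J^TJ)v}{v}=0$, then $Jv=0$ and $Av=0$. Hence $\nabla^2F_{\lambda^*}(x^*)v=0$, and regularity forces $v=0$. Thus doubling the penalty turns a semidefinite matrix into a definite one, and a necessary condition into a sufficient one. We now make this quantitative.

\medskip\noindent\textbf{(A3)} The set $\Omega$ is bounded, and $F$ is regular at every point of its closure $\overline\Omega$.

\medskip Under \textbf{(A3)}, compactness shows that
\[
\chi:=\min\Big\{1,\ \min_{x\in\overline\Omega,\ \lambda\in\Lambda,\ \norm v=1}\max\big\{\norm{\nabla F_\lambda(x)},\norm{\nabla^2F_\lambda(x)v},\norm{JF(x)v}\big\}\Big\}
\]
is positive. We regard $1/\chi$ as a condition number. Let $G\ge1$ bound $\norm{JF}$ and all $\norm{\nabla^2F_j}$ within distance one of $\Omega$, and define
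\[
\mu:=\frac{\chi^2}{16\bar\gamma G^2},\qquad \hat L:=L+2\bar\gamma mG(3G+L),
\]
\[
r:=\min\Big\{\frac{\mu}{2\hat L},\frac1{GD\bar\gamma^2}\Big\},\qquad \eps_*:=\min\Big\{\frac{\mu^2}L,\frac{\mu r}8\Big\}.
\]

\begin{theorem}\label{thm:local}
Assume that \textbf{(A1)}--\textbf{(A3)} hold. Let $(\bar x,\lambda,\gamma)$ be returned by Algorithm 1 with a tolerance $\eps\in(0,\eps_*]$, and define
\[
\phi(z):=\inner{\lambda}{F(z)-F(\bar x)}+\gamma\norm{F(z)-F(\bar x)}^2 .
\]
Then the Newton iterates $z_0:=\bar x$, $z_{i+1}:=z_i-\nabla^2\phi(z_i)^{-1}\nabla\phi(z_i)$ are well defined and lie in $\Omega$. They converge to a strict local Pareto optimum $x^*\in\Omega$, with
\begin{gather}
\norm{z_{i+1}-x^*}\le\frac{\hat L}{\mu}\norm{z_i-x^*}^2,\qquad \norm{z_i-x^*}\le8^{-2^i},\label{quad}\\
\max_{j\in\J}\,\big(F_j(z)-F_j(x^*)\big)\ge\frac\mu6\norm{z-x^*}^2\qquad\text{whenever }\norm{z-x^*}\le r/2.\label{growth}
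\end{gather}
As a consequence, for any $\xi\in(0,1/8)$, a point within distance $\xi$ of a strict local Pareto optimum in $\Omega$ is found in $N(\eps_*)+\Oo(\log\log(1/\xi))$ iterations. The number $N(\eps_*)$ is bounded by a polynomial in $m$, $L$, $G$, $D$, $1/\delta$ and $1/\chi$.
\end{theorem}

\begin{proof}
Write $J:=JF(\bar x)$. We first show that $\nabla^2\phi(\bar x)=\nabla^2F_\lambda(\bar x)+2\gamma J^TJ\succeq\mu I$. Let $\vartheta$ be its least eigenvalue and $v$ a corresponding unit eigenvector, and suppose that $\vartheta\le\mu$. Since $\sqrt{L\eps}\le\mu$, \eqref{aug} gives $\vartheta\ge-\mu+\gamma\norm{Jv}^2$. Hence $|\vartheta|\le\mu$ and $\gamma\norm{Jv}^2\le2\mu$. Using $1\le\gamma\le\bar\gamma$, we get $\norm{Jv}\le\sqrt{2\mu}<\chi$ and
\[
\norm{\nabla^2F_\lambda(\bar x)v}=\norm{\vartheta v-2\gamma J^TJv}\le\mu+2G\sqrt{2\bar\gamma\mu}\le\frac\chi{16}+\frac\chi{\sqrt2}<\chi .
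\]
Also $\norm{\nabla F_\lambda(\bar x)}\le\eps_*<\chi$. These three inequalities contradict the definition of $\chi$.

Let $\mathcal B$ be the closed ball of radius $r$ about $\bar x$, and put $f_j(z):=F_j(z)-F_j(\bar x)$. We have $r\le1/(\bar\gamma G)\le1$, and $|f_j|\le Gr$ on $\mathcal B$. By \eqref{aug} and the definition of $r$,
\begin{equation}\label{safe}
2|f_j(z)|\le u_j(\bar x),\qquad 4\gamma|f_j(z)|\le\lambda_j\qquad(z\in\mathcal B,\ j\in\J).
\end{equation}
In particular, $\mathcal B\subset\Omega$. The formula
\[
\nabla^2\phi=\sum_j(\lambda_j+2\gamma f_j)\nabla^2F_j+2\gamma\sum_j\nabla F_j\nabla F_j^T
\]
shows that $\nabla^2\phi$ is $\hat L$-Lipschitz on $\mathcal B$. Therefore $\nabla^2\phi\succeq\frac\mu2I$ on $\mathcal B$.

Since $\norm{\nabla\phi(\bar x)}\le\eps\le\mu r/8$, on the boundary of $\mathcal B$ we have $\phi\ge-\eps r+\mu r^2/4>0=\phi(\bar x)$. So the minimizer $x^*$ of $\phi$ on $\mathcal B$ is interior, and strong convexity gives $\norm{x^*-\bar x}\le2\eps/\mu\le r/4$. If $z_i\in\mathcal B$, then
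\[
\norm{z_{i+1}-x^*}\le\frac2\mu\,\norm{\nabla\phi(x^*)-\nabla\phi(z_i)-\nabla^2\phi(z_i)(x^*-z_i)}\le\frac{\hat L}\mu\norm{z_i-x^*}^2 .
\]
As $(\hat L/\mu)\norm{z_0-x^*}\le1/8$ and $\mu\le\hat L$, induction shows that all $z_i$ stay within $r/4$ of $x^*$ and that \eqref{quad} holds.

Finally, for $z\in\mathcal B$,
\begin{equation}\label{pareto}
\frac\mu4\norm{z-x^*}^2\le\phi(z)-\phi(x^*)=\sum_j\big[\lambda_j+\gamma f_j(z)+\gamma f_j(x^*)\big]\big(F_j(z)-F_j(x^*)\big).
\end{equation}
By \eqref{safe}, each bracket lies in $[\lambda_j/2,3\lambda_j/2]$, which proves \eqref{growth}. The last statement follows from Theorem~\ref{thm:main} with $\eps=\eps_*$, together with \eqref{quad}.
\end{proof}

\begin{remark}
The threshold $\eps_*$ need not be known. Run Algorithm 1 with $\eps=1/2,1/4,\dots$, and start a Newton trial at each output. Abandon the trial as soon as one of the following fails: $\nabla^2\phi(z_i)\succeq\eps I$, $\norm{z_{i+1}-z_i}\le2^{-i}$, or the inequalities \eqref{safe} at $z_i$. By the proof above, no trial with $\eps\le\eps_*$ is abandoned. A trial that is never abandoned converges to a point of $\Omega$ at which $\nabla\phi=0$ and $\nabla^2\phi\succ0$, so it converges quadratically. The identity in \eqref{pareto} shows that its limit is a strict local Pareto optimum.
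\end{remark}

\begin{remark}\label{rem:cusp}
The min--max iteration has no such guarantee. Near the origin of $\R^2$, let
\[
F_{1,2}(x)=\pm x_1+x_1x_2+x_2^3/3 .
\]
The common Hessian is nonsingular, so $F$ is regular there. Fix $\sigma\ge12$. At a point $(0,a)$ with $0<a\le1/2$,
\[
\max_jM_j(s)=|s_1|+(a+s_2)s_1+a^2s_2+as_2^2+\tfrac\sigma6\norm s^3 .
\]
This is positive for $\norm s>1/2$. For $\norm s\le1/2$, the first two terms have a nonnegative sum. The global minimizer is therefore $(0,-ca)$, where $c\in(0,1/2)$ solves $2c+\sigma c^2/2=1$. The iterates thus converge linearly to the origin, which is strictly dominated by $(0,-a)$ for all small $a>0$.

The origin is a Whitney cusp of $F$, a singularity that survives small smooth perturbations. It even satisfies Definition~\ref{def:sosp} with $\eps=0$. It violates \eqref{limit} for every finite $\bar\gamma$, so Algorithm 1 cannot converge to it.
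\end{remark}

\section{Hardness of the min--max subproblem}\label{sec:hard}

We use the following theorem of Fearnley, Goldberg, Hollender and Savani \cite{FGHS}, stated after an affine change of the box. Given a quadratic polynomial $p$ on $\R^k$ and a tolerance $\zeta>0$, both rational and written in binary, it is CLS-hard to find $\hat\xi\in[-1,1]^k$ such that, for all $i$,
\begin{equation}\label{boxkkt}
\hat\xi_i>-1\ \Rightarrow\ \partial_ip(\hat\xi)\le\zeta,\qquad\qquad \hat\xi_i<1\ \Rightarrow\ \partial_ip(\hat\xi)\ge-\zeta .
\end{equation}
Condition \eqref{minmax} contains no complementarity requirement, so the box constraints cannot simply be used as objectives. We encode a barrier for the box by quadratic equations instead.

\begin{theorem}\label{thm:hard}
Fix rational numbers $\sigma,\theta>0$. Given rational vectors $g_j$ and rational symmetric matrices $H_j$, $j\in\J$, it is CLS-hard to find a rational pair $(s,\lambda)\in\R^n\times\Lambda$ satisfying \eqref{minmax}.
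\end{theorem}

\begin{proof}
The notation of this proof is local. After shifting and scaling $p$, we may assume that $p(0)=0$, that the absolute values of its coefficients sum to at most one, and that $\zeta\le1$. Then $|p(\xi)|\le\max\{1,\norm\xi_\infty^2\}$, and each $\partial_ip$ is $2$-Lipschitz for $\norm\cdot_\infty$. Put
\[
\mu:=\frac{\zeta^3}{1152k},\qquad a:=\frac\zeta{24},\qquad A:=\frac{1600(\theta+\sigma)}{\mu^3\zeta}.
\]
For $X=(\xi,z,w)\in\R^{3k}$ and $i=1,\dots,k$, define
\[
f(X):=p(\xi)+\mu(\norm w^2-k),\qquad c_i(X):=\xi_i^2+z_i^2-1,\qquad c_{k+i}(X):=z_iw_i-1 .
\]
All these functions vanish at $X_0:=(0,\mathbf 1,\mathbf 1)$. As the quadratic parts of the models $M_j$, take the $m=4k$ polynomials
\[
s\mapsto A\,(f\pm c_l/a)(X_0+s),\qquad l=1,\dots,2k.
\]
Their encoding length is polynomial. Let $(s,\lambda)$ satisfy \eqref{minmax}, and write $X:=X_0+s=(\xi,z,w)$ and $c:=\max_l|c_l(X)|$.

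The first condition in \eqref{minmax} gives $c\le-af(X)$, so $f(X)\le0$. Since $\xi_i^2\le1+c$ and $\mu k\le1$, we have $c\le a(2+c)$. Hence $c\le3a=\zeta/8$, and $z_iw_i\in[1/2,3/2]$. From $f(X)\le0$ we then obtain, in turn,
\begin{equation}\label{sizes}
\norm w^2\le3/\mu,\qquad z_i^2\ge\mu/12,\qquad \norm s^2\le2\norm X^2+2\norm{X_0}^2\le13/\mu .
\end{equation}

Let $v_i\in\R^{3k}$ have the entries $1$, $-\xi_i/z_i$ and $\xi_iw_i/z_i^2$ in the positions of $\xi_i$, $z_i$ and $w_i$, and zeros elsewhere. This vector is orthogonal to every $\nabla c_l(X)$, and \eqref{sizes} gives $\norm{v_i}\le30/\mu^2$. Moreover,
\[
\inner{\nabla f(X)}{v_i}=\partial_ip(\xi)+b_i\xi_i,\qquad\text{where }\ 0\le b_i:=\frac{2\mu w_i^2}{z_i^2}\le\frac{9\mu}{2z_i^4}.
\]
The gradient of the cubic term has norm $\sigma\norm s^2/2$. Taking the inner product with $v_i$ in the second condition of \eqref{minmax} therefore yields
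\begin{equation}\label{near}
|\partial_ip(\xi)+b_i\xi_i|\le\frac{(\theta+\sigma/2)\norm s^2\norm{v_i}}{A}\le\frac\zeta4 .
\end{equation}

Set $\hat\xi_i:=\operatorname{sign}\xi_i$ if $|\xi_i|\ge1-\zeta/4$, and $\hat\xi_i:=\xi_i$ otherwise. Then $\norm{\hat\xi-\xi}_\infty\le\zeta/4$, so each $\partial_ip$ changes by at most $\zeta/2$. If $\hat\xi_i=1$, then $\xi_i>0$, and \eqref{near} gives $\partial_ip(\hat\xi)\le\zeta$. The case $\hat\xi_i=-1$ is symmetric. If $|\hat\xi_i|<1$, then $z_i^2\ge1-\xi_i^2-c\ge\zeta/8$. Hence $b_i\le288\mu/\zeta^2\le\zeta/4$, and \eqref{near} gives $|\partial_ip(\hat\xi)|\le\zeta$. Thus $\hat\xi$ satisfies \eqref{boxkkt}.
\end{proof}

\begin{remark}
These instances occur under \textbf{(A1)} and \textbf{(A2)}: take $F_j:=M_j$ and the iterate $x=0$. A minimizer of $\max_jM_j$ satisfies \eqref{minmax} with its KKT multiplier, so solving the min--max model exactly is no easier. The reduction uses a growing number of objectives. Systems with a fixed number of quadratics can be treated by algebraic methods whose cost is exponential in that number \cite{Bien}.
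\end{remark}

\section{Conclusion}\label{sec:final}

The min--max cubic subproblem is CLS-hard, and solving it globally does not prevent convergence to nonoptimal points of regular problems. A regularized barrier model removes both obstacles. With eigenvalue computations only, it attains second-order Pareto criticality at the optimal single-objective rate, under the assumptions of \cite{GGM}. On generic problems it leads, from every starting point, to quadratic convergence to a strict local Pareto optimum.

Our analysis uses exact derivatives. The constants have not been optimized, and the method has not been tested numerically. A finite-difference version in the spirit of \cite{GGM} and the optimal dependence on the condition number $1/\chi$ remain open.

\appendix
\section{Proof of Lemma~\ref{lem:cert}}

If $\omega=0$, then \eqref{energy} gives $s=0$. By \eqref{kkt}, $g=0$ and $H+36S\succeq0$. All the claims then follow from $\lambda=y/W$ and $y_j\ge1/u_j(x)\ge1/D$. From now on, let $0<\omega\le1/144$.

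\medskip\noindent\emph{The iteration \eqref{corr}.} By \eqref{rho}, $\beta\ge2K$. So Lemma~\ref{lem:basic}(b) applies to $B:=H+\beta I$, and $C=B+36S\succeq\frac\beta2I$. Define
\[
Q(v,w):=36\sum_jy_j^2\inner{g_j}{v}H_jw,\qquad T(d):=s-C^{-1}Q(d,d),
\]
so that $d_{k+1}=T(d_k)$. Since $|y_j\inner{g_j}{v}|\le\norm v_S$, Lemma~\ref{lem:basic}(b) gives $|\inner{Q(v,w)}{z}|\le36\norm v_S\norm w_B\norm z_C$ for all $z$. Hence
\begin{equation}\label{Q}
\norm{C^{-1}Q(v,w)}_C\le36\norm v_S\norm w_B .
\end{equation}
By \eqref{energy} and \eqref{rho2}, $\norm s_S\le\omega/6$ and $\norm s_B^2\le\omega^2+\omega/3\le49\omega/144$. Let $\mathcal D:=\{d:\norm{d-s}_C\le8\omega^{3/2}\}$. Because $8\omega^{3/2}\le\omega\le\sqrt\omega/12$, every $d\in\mathcal D$ satisfies
\begin{equation}\label{dbounds}
\norm d_S\le\frac\omega3,\qquad \norm d_B\le\frac23\sqrt\omega,\qquad \norm{d-s}\le\sqrt{2/\beta}\;8\omega^{3/2}\le20\omega\rho,\qquad \norm d\le\frac87\rho .
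\end{equation}
By \eqref{Q} and \eqref{dbounds}, $T$ maps $\mathcal D$ into itself. For $d,d'\in\mathcal D$, the identity $Q(d,d)-Q(d',d')=Q(d-d',d)+Q(d',d-d')$ gives
\[
\norm{T(d)-T(d')}_C\le(4\sqrt\omega+12\omega)\norm{d-d'}_C\le\tfrac12\norm{d-d'}_C .
\]
Thus $\norm{C(d_k-d_{k+1})}\le8\cdot2^{-k}\norm C^{1/2}\omega^{3/2}$. Since $\omega^2/\rho=\omega^{3/2}\sqrt{3\beta}$, the iteration stops within the stated number of steps, at some $d\in\mathcal D$.

\medskip\noindent\emph{Proof of \eqref{c0}.} By \eqref{dbounds}, $|\hat y_j-y_j|\le12\omega y_j\le y_j/12$. So $\hat W:=\sum_j\hat y_j$ lies in $[\frac{11}{12}W,\frac{13}{12}W]$, and $\lambda_j\ge11y_j/(13W)\ge1/(2DW)$. Using \eqref{taylor}, Lemma~\ref{lem:basic}(b) and $LW\rho^3\le\omega^2$, we get
\[
y_j|F_j(\bar x)-F_j(x)|\le\norm d_S+\tfrac12\norm d_B^2+\tfrac16LW\norm d^3\le\tfrac\omega3+\tfrac{2\omega}9+\tfrac{\omega^2}4\le\tfrac12 .
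\]
Lemma~\ref{lem:basic}(c) gives $u_j(\bar x)\ge u_j(x)/2\ge1/(2W)$.

\medskip\noindent\emph{Proof of \eqref{c1}.} By the definition of $\hat y$ and by \eqref{kkt},
\[
\sum_j\hat y_j(g_j+H_jd)=g+(H+36S)d+Q(d,d)=C(d-T(d))-\beta(d-s)-\tau s .
\]
The three terms on the right have norms at most $\omega^2/\rho$, $7\omega^2/\rho$ and $\omega^2/\rho$. By \eqref{taylor}, replacing $g_j+H_jd$ with $\nabla F_j(\bar x)$ changes the sum by at most $\hat WL\norm d^2/2\le\omega^2/\rho$. Therefore
\[
\hat W\norm{\nabla F_\lambda(\bar x)}\le10\omega^2/\rho=10W\eta\rho,
\]
which implies \eqref{c1}.

\medskip\noindent\emph{Proof of \eqref{c2}.} Fix a unit vector $v$, and put
\[
h:=\inner{Hv}{v},\qquad a^2:=\sum_jy_j^2\inner{\nabla F_j(\bar x)}{v}^2,\qquad p:=\frac{\omega^2}{\rho^2}=W\eta ,
\]
with $a\ge0$. Note that $\norm v_B^2=h+\beta$ and $\omega\beta=p/3$. By \eqref{taylor}, Lemma~\ref{lem:basic}(b) and \eqref{dbounds},
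\[
\norm v_S\le a+\norm d_B\norm v_B+\tfrac12LW\norm d^2\le a+\tfrac23\sqrt\omega\,\norm v_B+\tfrac23\,\omega^2/\rho .
\]
Squaring gives $36\norm v_S^2\le108a^2+48\omega(h+\beta)+48\omega^2p$. We insert this in the inequality $h+36\norm v_S^2+\tau\ge0$ from \eqref{kkt} and use $\tau\le p$. The result is
\[
(1+48\omega)h\ge-108a^2-18p .
\]
The right-hand side is nonpositive, so it is also a lower bound for $(1-12\omega)h$. Lemma~\ref{lem:basic}(b) and \textbf{(A1)} now yield
\begin{align*}
\hat W\inner{\nabla^2F_\lambda(\bar x)v}{v}&\ge h-12\omega\norm v_B^2-\hat WL\norm d\\
&\ge(1-12\omega)h-4p-2p\ \ge\ -108a^2-24p .
\end{align*}
Finally, $y_j\le\frac{12}{11}\hat W\lambda_j$. Together with the bounds on $\hat W$, this gives
\[
\frac{108a^2}{\hat W}\le140W\sum_j\lambda_j^2\inner{\nabla F_j(\bar x)}{v}^2,\qquad \frac{24p}{\hat W}\le27\eta ,
\]
and \eqref{c2} follows. \qed

\end{document}
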